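\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\PLS}{\mathsf{PLS}}

\begin{document}

\title{Approximate Nash equilibrium in congestion games with negative delays:\\
best responses without the bounded jump condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$-player congestion games with negative integer delays whose delay functions are
monotone or, more generally, unimodal. For symmetric games with monotone delay functions,
polynomial convergence of the $\eps$-Nash dynamics was known under a bounded jump condition.
We first remove this condition: in a symmetric game, every sequence of best-response $\eps$-moves
has length $O(n\eps^{-1}\log(2+\eps U))$, where $U$ bounds the total absolute delay of a strategy.
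The length is also bounded by a polynomial in $n$, $1/\eps$ and the number of edges alone.
If the players have $k$ different strategy sets, the $k$th powers of these bounds hold.
We then prove that for fixed $k$ the first bound is optimal up to a constant factor, when
$\eps\le 1/24$, $3k$ divides $n$, and $U$ is at least a suitable polynomial in $n/\eps$.
Finally, without unimodality, sequences of best-response $\eps$-moves can be exponentially
long even in symmetric games.
\end{abstract}

\section{Introduction}
In a congestion game each player selects a set of resources, and pays for each of them a delay
which depends on its number of users. Rosenthal~\cite{R73} showed by a potential argument that
selfish improvements always lead to a pure Nash equilibrium. They need not do so quickly, and
finding such an equilibrium by any method is $\PLS$-complete, even when the game is
symmetric~\cite{FPT04}.

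A natural response is to let a player move only when he gains more than an $\eps$ fraction of his
cost. Chien and Sinclair~\cite{CS11} proved that the resulting $\eps$-Nash dynamics converges in
polynomial time in symmetric games with positive, non-decreasing delays, provided that the delays
have $\alpha$-bounded jump for a polynomial $\alpha$. This means that one more user changes a delay
by a factor of at most $\alpha$. For general positive games the approximate problem is
$\PLS$-complete, by a theorem of Skopalik and V\"ocking~\cite{SV08} of which Scheder and
Tantow~\cite{ST25} recently gave a new proof. Fast convergence is recovered if the number of
players is constant~\cite{CK09}. There are also efficient algorithms for some classes of asymmetric
games~\cite{CFGS11,CFG14}, but their approximation factors are bounded away from $1$.

Magniez, de Rougemont, Santha and Zeitoun~\cite{MRSZ11} studied negative delays, that is, resources
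which reward their users. Their main theorem is an analogue of the theorem of Chien and Sinclair.
It again assumes symmetry and $\alpha$-bounded jump, and its bound is linear in $\alpha$. For an
arbitrary negative game $\alpha$ can be exponential in the input length. This happens already
when a large reward is almost entirely lost as soon as a second player claims it.

Is the jump condition really needed for negative delays? For positive delays it is, since without it
the problem is $\PLS$-complete even in symmetric games. In this paper we show that negative games
behave differently. With monotone or unimodal delay functions, the condition can be dropped, the
players may make their best responses in any order, and symmetry can be relaxed to a constant number
of strategy sets. For small $\eps$ and a sufficiently large range of delays, we also determine the
worst-case number of moves up to a constant factor.

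\section{Preliminaries and results}
\subsection{Context}

\subsubsection{Congestion games}
We write $[n]=\{1,\ldots,n\}$. A {\em congestion game} has $n$ players, a set $E$ of $m$
{\em edges}, a {\em delay function} $d_e:[n]\to\mathbb{Z}$ for each edge, and a set of
{\em strategies} $S_i\subseteq 2^E$ for each player. In a {\em state}
$s=(s_1,\ldots,s_n)\in S_1\times\cdots\times S_n$, the {\em congestion} $f_e(s)$ is the number of
players using $e$, and the {\em cost} of player $i$ is $c_i(s)=\sum_{e\in s_i}d_e(f_e(s))$.
Replacing $s_i$ by $z$ gives the state $(s_{-i},z)$. Under such a replacement, Rosenthal's potential
$$\phi(s)=\sum_{e\in E}\sum_{t=1}^{f_e(s)}d_e(t)$$
changes by exactly as much as $c_i$. Players with the same strategy set are of the same
{\em type}, and a game with one type is {\em symmetric}.

We do not include monotonicity in the definition. We call $d_e$ {\em unimodal} if, for some
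$0\le p_e\le n$, it is non-decreasing on $\{1,\ldots,p_e\}$ and non-increasing on
$\{p_e+1,\ldots,n\}$. Every monotone function is unimodal. A game is {\em negative} if all its
delays are negative. It is then convenient to speak of the {\em rewards} $r_e=-d_e$ and the
{\em payoffs} $u_i=-c_i$. The {\em magnitude} of a game is the maximum, over all strategies $z$, of
$\sum_{e\in z}\max_t|d_e(t)|$. It is at most $mD$, where $D=\max_{e,t}|d_e(t)|$.

\subsubsection{Approximate Nash equilibrium}
Let $0<\eps<1$. The change from $s$ to $s'=(s_{-i},z)$ is an {\em $\eps$-move} if
$c_i(s)-c_i(s')>\eps|c_i(s)|$. In a negative game this reads
$$u_i(s')>(1+\eps)\,u_i(s).$$
A state without $\eps$-moves is an {\em $\eps$-approximate Nash equilibrium}.
A {\em best-response $\eps$-move} is an $\eps$-move in which $z$ minimizes $c_i(s_{-i},z)$ over
$S_i$. A player who has an $\eps$-move also has a best-response $\eps$-move, so every maximal
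sequence of such moves ends in an $\eps$-approximate Nash equilibrium. The
{\em $\eps$-Nash dynamics} always performs an $\eps$-move of largest absolute gain, and therefore
produces one of these sequences.

\subsection{Related results}
The theorem that we improve is the following. A negative game with non-decreasing delay functions
has {\em $\alpha$-bounded jump} if $d_e(t+1)\le d_e(t)/\alpha$ for all $e$ and $t$.

\begin{theorem}[Magniez, de Rougemont, Santha and Zeitoun~\cite{MRSZ11}]
\label{thm:mrsz}
Consider a symmetric negative game with non-decreasing delay functions and $\alpha$-bounded jump.
From any state, the $\eps$-Nash dynamics stops after $O((\alpha n^2+nm)\eps^{-1}\log(nmD))$ moves.
\end{theorem}

The proceedings version of~\cite{MRSZ11} extends the polynomial convergence to monotone delay
functions. For symmetric games with positive, non-decreasing delays satisfying
$d_e(t+1)\le\alpha d_e(t)$, the bound of~\cite{CS11} is $O(\alpha n\eps^{-1}\log(nmD))$.
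The role of $\alpha$ there is explained by the next result, which is derived from~\cite{SV08}
in~\cite{MRSZ11}.

\begin{theorem}[\cite{SV08,MRSZ11}]
\label{thm:sv}
For every constant $0<\eps<1$, it is $\PLS$-complete to find an $\eps$-approximate Nash equilibrium
of a symmetric game with non-negative, non-decreasing delay functions.
\end{theorem}

The closest precedent for our treatment of several types is due to Chakraborty and
Khanna~\cite{CK09}. They prove polynomial convergence for positive delays and a constant number of
{\em players}. In our setting each type may contain any number of players.

\subsection{Our contributions}
Section~\ref{sec:upper} treats negative games with unimodal delay functions.
For symmetric games, {\bf Theorem~\ref{thm:main}} replaces the bound of Theorem~\ref{thm:mrsz} by
$$O\bigl(n\eps^{-1}\log(2+\eps mD)\bigr).$$
There is no assumption on the jumps, the factor $\alpha n^2+nm$ becomes $n$, and the best responses
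may come in any order. The theorem also gives the bound $O(n^2m\eps^{-1}\log(2m))$, which does not
depend on the delays. With $k$ types these bounds are raised to the power $k$. Thus the analogue of
Theorem~\ref{thm:sv} for negative games is false, unless all of $\PLS$ is solvable in polynomial time.

The idea is simplest for a symmetric game with non-decreasing delays. The proofs
in~\cite{CS11,MRSZ11} let the moving player imitate another player, which loses a factor $\alpha$.
We compare him instead with a newcomer. If an additional player could earn $M$ by joining the
current state, then every present player can secure $M$ too. On the other hand, the potential is
within $nM$ of its minimum, by the standard estimate for monotone submodular
functions~\cite{NWF78}. So every best-response $\eps$-move closes an $\Omega(\eps/n)$ fraction of
the distance to the minimum. For several types we apply this to stretches in which every type
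moves, similar to the covering walks of~\cite{MV04}.

In Section~\ref{sec:lower}, {\bf Theorem~\ref{thm:lower}} gives a matching lower bound for every
fixed $k$, including $k=1$. It holds for $\eps\le 1/24$, for $n$ a multiple of $3k$, and for
magnitude bounds $U\ge(n/\eps)^{C'k}$, where $C'$ is an absolute constant. In this range the
worst-case number of moves is therefore $\Theta((n\eps^{-1}\log U)^k)$. The games have
non-decreasing delay functions, and no rule for selecting $\eps$-moves does better on them.

In Section~\ref{sec:shape}, {\bf Theorem~\ref{thm:shape}} shows that unimodality cannot simply be
omitted from Theorem~\ref{thm:main}, even for symmetric games. Both lower bounds concern the length
of the dynamics, and not arbitrary algorithms.

\section{Negative games with arbitrary jumps}
\label{sec:upper}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\eps<1$, and consider a
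negative game with unimodal delay functions, $n$ players of at most $k$ types, $m$ edges, and
magnitude at most $U$. Then every sequence of best-response $\eps$-moves has length at most
$$\Bigl(\frac{Cn}{\eps}\,\min\bigl\{\ln(2+\eps U),\ nm\ln(2m)\bigr\}\Bigr)^{k}.$$
\end{theorem}

\begin{proof}
Put $\delta=\eps/(1+\eps)$ and $L=n/\delta\le 2n/\eps$. An $\eps$-move which leaves the player with
payoff $w$ gains more than $\delta w$.

We split each reward function at its turning point $p_e$. Let $a_e(t)=r_e(t)$ for $1\le t\le p_e$
and $a_e(t)=0$ for $p_e<t\le n+1$. Let $b_e(t)=0$ for $0\le t\le p_e$ and $b_e(t)=r_e(t)$ for
$p_e<t\le n$. Both functions are non-negative, $a_e$ is non-increasing, $b_e$ is non-decreasing,
and $r_e=a_e+b_e$ on $[n]$. Define
$$A(s)=\sum_{e}\sum_{t=1}^{f_e(s)}a_e(t),\qquad B(s)=\sum_{e}\sum_{t=1}^{f_e(s)}b_e(t).$$
Both lie in $[0,nU]$, and $A+B=-\phi$. Fix a state $s^*$ maximizing $A$. As in~\cite{MRSZ11}, we
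measure progress by a shift of $\phi$, but our shift is
$$\psi(s)=\phi(s)+A(s^*)=\bigl(A(s^*)-A(s)\bigr)-B(s).$$
This potential may have either sign, and $|\psi|\le nU$.

Call a sequence $s^0,s^1,\ldots,s^\ell$ of best-response $\eps$-moves {\em complete} if some player
of every type moves in it. For such a sequence, let $w_j$ be the payoff of the player making the
$j$th move, just after that move. Set $W=\sum_jw_j$ and $w=\max_jw_j$, and abbreviate
$f_e=f_e(s^0)$.

\begin{lemma}
\label{lem:charge}
For a complete sequence and for every strategy $z$ of any player, each of the sums
$$\sum_{e\in z}a_e(f_e+1)\qquad\mbox{and}\qquad\sum_{e\in z}b_e(f_e)$$
is at most $\min\{W,mw\}$.
\end{lemma}

\begin{proof}
Choose $j$ such that the $j$th move is made by a player $i$ with $z\in S_i$. For $e\in z$, let $h_e$
be the congestion of $e$ in $(s^{j-1}_{-i},z)$. Then $h_e-1\le f_e(s^{j-1})\le h_e$, and since the
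move is a best response,
\begin{equation}
\label{eq:best}
\sum_{e\in z}r_e(h_e)\le w_j.
\end{equation}

Consider the first sum. If $h_e\le f_e+1$ then $a_e(f_e+1)\le r_e(h_e)$, so by~(\ref{eq:best}) these
edges together contribute at most $w_j$. For any other $e\in z$ we have $f_e(s^{j-1})\ge f_e+1$.
Some move $t<j$ has then raised the congestion of $e$ from $f_e$ to $f_e+1$, and $r_e(f_e+1)$ is a
summand of $w_t$. Different edges correspond to different summands, so these edges contribute at
most $w_1+\cdots+w_{j-1}$.

Consider the second sum. If $h_e\ge f_e$ then $b_e(f_e)\le r_e(h_e)$, and these edges contribute at
most $w_j$. For any other $e\in z$ we have $f_e(s^{j-1})<f_e$. Some move $t<j$ has then lowered the
congestion of $e$ from $f_e$ to $f_e-1$. So $r_e(f_e)$ is a summand of the payoff which the moving
player had before move $t$, and this payoff is less than $w_t$. Again these edges contribute at most
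$w_1+\cdots+w_{j-1}$.

Both sums are thus at most $W$. The argument also bounds each single term by $w$, and there are at
most $m$ terms.
\end{proof}

\begin{lemma}
\label{lem:drop}
A complete sequence satisfies $|\psi(s^0)|\le n\min\{W,mw\}$ and
$\psi(s^0)-\psi(s^\ell)\ge\delta W$.
\end{lemma}

\begin{proof}
Since $a_e$ and $b_e$ are non-negative and monotone,
\begin{align*}
0\le A(s^*)-A(s^0)&\le\sum_ef_e(s^*)\,a_e(f_e+1)=\sum_{i=1}^n\sum_{e\in s_i^*}a_e(f_e+1),\\
0\le B(s^0)&\le\sum_ef_e\,b_e(f_e)=\sum_{i=1}^n\sum_{e\in s_i^0}b_e(f_e).
\end{align*}
By Lemma~\ref{lem:charge}, $\psi(s^0)$ is the difference of two numbers in $[0,n\min\{W,mw\}]$.
The second claim holds because the $j$th move lowers $\psi$ by more than $\delta w_j$.
\end{proof}

The next lemma counts such decreases, on both sides of zero.

\begin{lemma}
\label{lem:count}
Let $\eta>0$, and let $x_1,\ldots,x_N\in[-X,X]$ satisfy $x_j-x_{j+1}\ge\max\{\eta,|x_j|/L\}$ for all
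$j<N$. Then $N\le 1+6L\ln(1+X/(\eta L))$.
\end{lemma}

\begin{proof}
Let $\Delta=\max\{\eta,|x_j|/L\}$. Since $L\ge1$, we have $\eta+|y|/L\le3\Delta$ for
$y\in[x_j-\Delta,x_j]$. The integral of $1/(\eta+|y|/L)$ over $[x_{j+1},x_j]$ is therefore at least
$1/3$. Its integral over $[-X,X]$ equals $2L\ln(1+X/(\eta L))$.
\end{proof}

Now take any sequence of best-response $\eps$-moves. Repeatedly cut off the shortest complete
prefix, and call the pieces {\em blocks}. This yields $N$ blocks and a remainder which is not
complete. Let $x_j$ be the value of $\psi$ at the start of the $j$th block. By Lemma~\ref{lem:drop},
this block lowers $\psi$ by at least $|x_j|/L$. It also lowers $\psi$ by at least $1$, as the delays
are integers. Lemma~\ref{lem:count} with $\eta=1$ and $X=nU$ gives
\begin{equation}
\label{eq:weak}
N\le1+6L\ln(1+\delta U).
\end{equation}

For a bound free of $U$, label each block by the largest summand $v$ of its payoff $w$. Then
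$v\le w\le mv$, and $v$ is one of the at most $nm$ numbers $r_e(t)$. By Lemma~\ref{lem:drop}, a block
with label $v$ starts with $|\psi|\le nm^2v$ and lowers $\psi$ by at least $\delta v$. We apply
Lemma~\ref{lem:count} to the blocks of each label separately, with $\eta=\delta v$ and $X=nm^2v$,
and obtain
\begin{equation}
\label{eq:strong}
N\le nm\bigl(1+6L\ln(1+m^2)\bigr).
\end{equation}
Let $N_0$ be the smaller of the right-hand sides of~(\ref{eq:weak}) and~(\ref{eq:strong}). It also
bounds the number of blocks in games with fewer players.

It remains to bound the length of a block. Let $T_k$ be the maximum length of a sequence of
best-response $\eps$-moves in negative games with unimodal delay functions, at most $n$ players of
at most $k$ types, $m$ edges, and magnitude at most $U$. Put $T_0=0$. In a block without its last
move, and in the remainder, at most $k-1$ types move. Delete the players of the other types, and
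replace $d_e(t)$ by $d_e(t+o_e)$, where $o_e$ is the number of deleted players using $e$. The costs
of the remaining players do not change, the delay functions stay negative and unimodal, and the
magnitude does not increase. Hence
$$T_k\le N_0(T_{k-1}+1)+T_{k-1}.$$
By induction $T_k+1\le(N_0+1)^k$, and the theorem follows from $L\le2n/\eps$.
\end{proof}

When the strategies are listed explicitly, a best response is found by inspection. For fixed $k$,
an $\eps$-approximate Nash equilibrium of such a game is therefore computable in time polynomial in
the input length and $1/\eps$.

\section{Negative games with slow convergence}
\label{sec:lower}
We now show that the dependence on $n$, $\eps$ and $U$, and the exponent $k$, are needed
simultaneously. We first build a symmetric game in which groups of three players advance along a
chain of strategies by small gains. We then nest $k$ such games so that each step of one reverses
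the next, in the manner of the Klee--Minty cube~\cite{KM72}. Finally we add edges which keep players
from moving out of turn. Lock resources play a comparable role in~\cite{SV08}. Ours act by
inflating a player's payoff, so that his possible gains become relatively small.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $C'$ with the following property. Let $k\ge1$ and $0<\eps\le1/24$, let
$n$ be a positive multiple of $3k$, and let $U\ge(n/\eps)^{C'k}$. Then there is a negative game with
non-decreasing delay functions, $n$ players of $k$ types, and magnitude at most $U$, which has a
state from which at least
$$\Bigl(\frac{n\ln U}{C'k^2\eps}\Bigr)^k$$
$\eps$-moves are needed to reach an $\eps$-approximate Nash equilibrium. The size of the game is
polynomial in $n$, $1/\eps$ and $\ln U$.
\end{theorem}

\begin{proof}
Until the last step of the proof, an edge of {\em weight} $w$ has reward $w$ at congestion $1$ and
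reward $0$ otherwise. An edge is {\em free} for a player if no other player uses it. A strategy thus
pays him the total weight of its free edges. Let $g=n/(3k)$, let $J\ge1$ be an integer to be chosen
later, and put $R=gJ$.

\paragraph{Step 1: a symmetric game.}
Define $w_{J+2}=\lceil1/\eps\rceil$ and $w_h=\lceil(1+16\eps)w_{h+1}\rceil$ for $0\le h\le J+1$.
Then
\begin{equation}
\label{eq:weights}
(1+16\eps)w_{h+1}\le w_h\le(1+17\eps)w_{h+1}.
\end{equation}
For $0\le\gamma<g$ and $0\le h\le J+2$, the game $H$ has an edge $p(\gamma,h)$ of weight $w_h$ and
two edges $q_0(\gamma,h)$, $q_1(\gamma,h)$ of weight $4w_h$. Its strategies are named $(\gamma,l)$,
where $0\le\gamma<g$ is the {\em group} and $0\le l\le J+2$ is the {\em position}. The strategy
$(\gamma,l)$ consists of
\begin{itemize}
\item $p(\gamma,h)$ for all $h\le l$,
\item $q_{l\bmod2}(\gamma,h)$ for all $h<l$,
\item both $q_0(\gamma,h)$ and $q_1(\gamma,h)$ for all $h\ge l$ with $h\equiv l\pmod3$.
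\end{itemize}
There is one player for each group $\gamma$ and each residue $\rho$ modulo $3$. All strategies are
available to him, and we call those $(\gamma,l)$ with $l\equiv\rho\pmod3$ his {\em own} strategies.

A group is in {\em phase} $j$ if its three players use own strategies at positions $j$, $j+1$ and
$j+2$. For $0\le t\le R$, write $t=jg+\gamma$ with $0\le\gamma<g$. Let $x^t$ be the state in which
the groups below $\gamma$ are in phase $j+1$ and the others are in phase $j$. The step from $x^t$ to
$x^{t+1}$ takes one player from $(\gamma,j)$ to $(\gamma,j+3)$. Consecutive steps are made by
different players, and each player's position is non-decreasing in $t$.

\begin{lemma}
\label{lem:chain}
For every $0\le t<R$ there is a number $y\ge8/\eps$ such that, for the player making the step from
$x^t$ to $x^{t+1}$, the old strategy pays $y$, the new strategy pays at least $(1+2\eps)y$, and
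every other strategy pays at most $y$.
\end{lemma}

\begin{proof}
All congruences are modulo $3$. Let $I=\{h: j+3\le h\le J+2,\ h\equiv j\}$, let
$\sigma=\sum_{h\in I}w_h$, and let $y=8\sigma$. Since $j+3\in I$, we have $y\ge8/\eps$.

The other two players of group $\gamma$ are at positions $j+1$ and $j+2$. These have different
parities, so they use all $q$-edges with $h\le j$. They also use all $q$-edges with $h>j$ and
$h\not\equiv j$. The free edges of the group are therefore the $q$-edges with $h\in I$, of total
weight $8\sigma$, and the $p$-edges with $h\ge j+3$, of total weight at most $3\sigma$.

A position $l\le j$ with $l\equiv j$ pays $8\sigma$, and position $j+3$ pays $8\sigma+w_{j+3}$.
For $l>j+3$ with $l\equiv j$, put $\sigma'=\sum_{h\in I,\,h<l}w_h$. This position pays
$$8\sigma-4\sigma'+\sum_{h=j+3}^{l}w_h\le8\sigma-4\sigma'+3\sigma'+w_l\le8\sigma.$$
A position $l\not\equiv j$ contains at most one $q$-edge for each $h\in I$, so it pays at most
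$4\sigma+3\sigma$. Any other group is in phase $j$ or $j+1$ with all three players present. All its
$q$-edges are then in use, and its strategies pay at most $3\sigma$.

Finally, (\ref{eq:weights}) gives $w_h\ge(1+48\eps)w_{h+3}$, so $\sigma\le(1+1/(48\eps))w_{j+3}$.
As $\eps\le1/24$, we get $2\eps y\le(16\eps+1/3)w_{j+3}\le w_{j+3}$.
\end{proof}

Let $\bar H$ be the game in which the name $(\gamma,l)$ denotes the strategy
$(g-1-\gamma,J+2-l)$ of $H$. The state $x^t$ of $\bar H$ uses the same sets of edges as the state
$x^{R-t}$ of $H$. Hence Lemma~\ref{lem:chain} holds in $\bar H$ for the step from $x^{t+1}$ to $x^t$.

\paragraph{Step 2: nesting.}
Each type $\tau\in[k]$ has $3g$ players and strategies named as in $H$. For every $\tau$ and every
$0\le t\le R$ (only $t=0$ if $\tau=1$), let $H_{\tau,t}$ be a copy, on new edges, of $H$ if $t$ is
even and of $\bar H$ if $t$ is odd. Its weights are multiplied by $\lambda^{k-\tau}$, where
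$\lambda$ is $R+1$ times the total weight of $H$. The strategy $(\gamma,l)$ of type $\tau$ consists of
\begin{itemize}
\item the edges of the strategy named $(\gamma,l)$ in every copy $H_{\tau,t}$,
\item if $\tau<k$, all edges of $H_{\tau+1,t}$, for every $t$ such that $(\gamma,l)$ is not used
in $x^t$.
\end{itemize}
A state is {\em regular} if each type $\tau$ is in some state $x^{t_\tau}$. We call $t_\tau$ the
{\em index} of the type, and we set $t_0=0$.

In a regular state, type $\tau-1$ uses all edges of $H_{\tau,t}$ if $t\ne t_{\tau-1}$, and none of
them if $t=t_{\tau-1}$. The copies $H_{\tau+1,t}$ have total weight $\lambda^{k-\tau}$. We therefore
have the following description.
\begin{itemize}
\item[$(*)$] In units of $\lambda^{k-\tau}$, a strategy pays a player of type $\tau$ what it pays in
$H$ (if $t_{\tau-1}$ is even) or in $\bar H$ (if $t_{\tau-1}$ is odd), plus a number in $[0,1]$.
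\end{itemize}

The {\em direction} of type $\tau$ is up if $t_{\tau-1}$ is even and down otherwise. The type is
{\em finished} if its index is $R$ in the first case, or $0$ in the second. We define {\em the run}
as follows. Start with all indices $0$. While some type is unfinished, take the largest such $\tau$
and change $t_\tau$ by one in its direction. The player who makes this step is the {\em mover} of
the current state.

Type $1$ makes $R$ steps. Each step of a type $\tau<k$ occurs when type $\tau+1$ is finished, and
reverses its direction. So type $\tau+1$ makes $R$ steps before the first step of type $\tau$, and
$R$ more after each of them. The run is thus finite and has at least $R^k$ steps.

\paragraph{Step 3: locks.}
A {\em pattern} $P$ prescribes the indices of at most three consecutive types, and hence the
strategies of their players. There are at most $3k(R+1)^3$ patterns. A regular state
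{\em matches $P$ apart from $i$} if all players of these types, except possibly player $i$, use the
prescribed strategies. We say that $P$ is {\em forbidden for $i$} if no state of the run whose mover
is $i$ matches $P$ apart from $i$.

Let $V\le k\lambda^k$ be the total weight of the edges defined so far, and let
$K=\lceil(V+1)/\eps\rceil$. For every player $i$ and every pattern $P$ forbidden for $i$, add an edge
of weight $K$, called a {\em lock} of $i$. Put it in all own strategies of $i$, and in all those
strategies of the types of $P$ which $P$ does not prescribe.

In a regular state each player uses all his locks. So they are free for nobody else, and no change
of strategy increases a player's income from locks. Since all players use own strategies, the lock
given by $i$ and $P$ is free for $i$ exactly when the state matches $P$ apart from $i$. In
particular, no lock is free for the mover.

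\begin{lemma}
\label{lem:forced}
In a state of the run other than the last, suppose that a player changes his strategy and that his
payoff goes from $u$ to $u'$. If this is the next step of the run, then $u'\ge(1+\eps)u+1$.
Otherwise $u'\le(1+\eps)u-1$.
\end{lemma}

\begin{proof}
Let $i$ be the player and $\tau$ his type. Suppose first that $i$ is the mover. We use $(*)$ and
Lemma~\ref{lem:chain}, in units of $\lambda^{k-\tau}\ge1$. His present payoff lies in $[y,y+1]$, the
next step pays at least $(1+2\eps)y$, and any other strategy pays at most $y+1$. Both claims follow
from $\eps y\ge8$.

Now suppose that $i$ is not the mover. If one of his locks is free, then $u\ge K$ and
$u'\le u+V\le(1+\eps)u-1$, as required. We distinguish three cases, according to his part in the
steps of type $\tau$ adjacent to the index $t_\tau$.

Case 1: $i$ makes the step which arrives at $t_\tau$ in the current direction. By $(*)$ and
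Lemma~\ref{lem:chain} for that step, apart from locks he earns at least $y+16$ units now, and at most
$y+1$ units after the change. Hence $u'\le u-1$.

Case 2: $i$ makes neither of the adjacent steps. Let $P$ prescribe only the index $t_\tau$ for type
$\tau$. At any other index, the player of one of the adjacent steps has a different position. So a
regular state which matches $P$ apart from $i$ has index $t_\tau$ for type $\tau$, and $i$ cannot be
its mover. Thus $P$ is forbidden for $i$, and he has a free lock.

Case 3: $i$ makes the step which leaves $t_\tau$ in the current direction. Then type $\tau$ is
unfinished, so the mover has some type $\mu>\tau$. Let $P$ prescribe the current indices of those of
the types $\mu-2,\mu-1,\mu$ which exist. Suppose that a state $s$ of the run has mover $i$ and
matches $P$ apart from $i$. Then type $\mu$ has its current index in $s$. We claim that type $\mu-1$
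does too. This is clear if $\tau\ne\mu-1$. If $\tau=\mu-1$, then type $\tau$ has its current
direction in $s$. As consecutive steps are made by different players, its index in $s$ is either
$t_\tau$ or the next one in this direction, and in the latter case $i$ is not the mover. This proves
the claim. Hence type $\mu$ is unfinished in $s$, although the mover of $s$ has type $\tau<\mu$,
which is a contradiction. Thus $P$ is forbidden for $i$, and he has a free lock.
\end{proof}

\paragraph{Step 4: negative delays and the choice of $J$.}
Let $m$ be the final number of edges, which is polynomial in $n$ and $J$. Replace every reward $r$
by $(2m+1)r+1$. The delay functions are now negative and non-decreasing, and a payoff $u$ becomes a
number between $(2m+1)u$ and $(2m+1)u+m$. By Lemma~\ref{lem:forced}, in every state of the run but
the last, the next step is an $\eps$-move, and it is the only one. At least $R^k$ moves are therefore
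needed from the initial state.

By~(\ref{eq:weights}), the total weight of $H$ is at most $9g(J+3)(2/\eps)\exp(17\eps(J+2))$.
Since $\ln J\le\eps J+\ln(1/\eps)$, we get $\ln\lambda=O(\eps J+\ln(n/\eps))$. The magnitude of the
game is at most $m((2m+1)K+1)$. Its logarithm is thus at most $C_0k(\eps J+\ln(n/\eps))$, for an
absolute constant $C_0$. Take
$$C'=12C_0\qquad\mbox{and}\qquad J=\Bigl\lfloor\frac{\ln U}{2C_0k\eps}\Bigr\rfloor.$$
The hypothesis on $U$ implies that $J\ge1$ and that the magnitude is at most $U$. Finally
$J\ge\ln U/(4C_0k\eps)$, so $R\ge n\ln U/(C'k^2\eps)$.
\end{proof}

With $g=1$, $J=2$ and constant $\eps\le1/24$, the construction has size polynomial in $n$ and a run
of at least $2^{n/3}$ steps. If we then make every strategy available to every player, the game
becomes symmetric and these steps remain $\eps$-moves. So Theorem~\ref{thm:main} does not extend from
best responses to arbitrary $\eps$-moves.

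\section{Negative games without shape restriction}
\label{sec:shape}
Unimodality forbids a large reward which appears only at an intermediate congestion. Such a reward
can stay out of reach while many small moves are made, and this allows exponentially long sequences.

\begin{theorem}
\label{thm:shape}
For every $k\ge1$ there is a symmetric negative game with $n=6k$ players, $O(n)$ edges and magnitude
$2^{O(n)}$, which has a sequence of at least $2^k$ moves that are best-response $\eps$-moves for every
$0<\eps<1$. Each of its delay functions equals $-1$ except at one congestion, which is at most $3$.
\end{theorem}

\begin{proof}
A {\em $\theta$-edge of weight $w$} has reward $1+w$ at congestion $\theta$ and reward $1$ otherwise.
It is {\em open} for a player if exactly $\theta-1$ other players use it. A strategy $z$ pays him
$|z|$ plus the total weight of its open edges.

The players are the pairs $(\tau,i)$ with {\em level} $\tau\in[k]$ and $i\in[6]$. The strategies are
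$z(\tau,i,b)$ with $b\in\{0,1\}$, and all are available to everybody. In our sequence, player
$(\tau,i)$ uses only $z(\tau,i,0)$ and $z(\tau,i,1)$. Each level is thus described by a word of six
bits, initially all $0$.

A {\em sweep of level $\tau$ to $b$} changes the bits $1,\ldots,6$ of this level, in this order, from
$1-b$ to $b$. If $\tau<k$, it pauses after bit $1$ for a sweep of level $\tau+1$ to $1$, and after
bit $4$ for a sweep of level $\tau+1$ to $0$. Our sequence is the sweep of level $1$ to $1$, which has
$6(2^k-1)$ moves. The words at which a level can pause are
$$100000,\qquad111100,\qquad011111,\qquad000011,$$
and any two of them differ in at least three bits.

Let $W_\tau=k\cdot1000^{k-\tau+1}$. The edges of level $\tau$ are as follows. Player $(\tau,i)$ has a
{\em home edge}, a $1$-edge of weight $W_\tau$ which lies in $z(\tau,i,0)$ and $z(\tau,i,1)$. For
$\tau\ge2$ and each pause word $P$ of level $\tau-1$, there is a {\em family} of edges
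$e_1,\ldots,e_6$ of weight $3W_\tau$. For this family, let $b$ be the value to which level $\tau$ is
swept during the pause at $P$. Level $1$ has a single family, with $b=1$. In each family:
\begin{itemize}
\item $e_1$ is a $1$-edge lying in $z(\tau,1,b)$;
\item if $\tau<k$, then $e_2$ is a $3$-edge lying in $z(\tau,1,b)$, $z(\tau,2,b)$, $z(\tau,3,b)$ and
$z(\tau+1,6,1)$, and $e_5$ is a $3$-edge lying in $z(\tau,4,b)$, $z(\tau,5,b)$, $z(\tau,6,b)$ and
$z(\tau+1,6,0)$;
\item every other $e_j$ is a $2$-edge lying in $z(\tau,j-1,b)$ and $z(\tau,j,b)$;
\item if $\tau\ge2$, all six edges also lie in the six strategies of level $\tau-1$ not used in $P$.
\end{itemize}

\begin{lemma}
\label{lem:open}
When player $(\mu,i)$ is about to move, exactly two edges of levels at most $\mu$ are open for him:
his home edge, and the edge $e_i$ in the family of the current sweep of level $\mu$.
\end{lemma}

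\begin{proof}
His home edge has no other user, while every other home edge is used by its owner. Let $\tau\le\mu$.
If $\tau\ge2$, then level $\tau-1$ is pausing at some word $P$. The edges in the families of the other
three words have at least three users at level $\tau-1$, so they are not open. The family of the
current sweep of level $\tau$ has no users at level $\tau-1$, and it remains to examine this family.

Let $h$ be the number of bits already changed in this sweep. Then $h=i-1$ if $\tau=\mu$, and
$h\in\{1,4\}$ if $\tau<\mu$. A $1$-edge or $2$-edge $e_j$ is open exactly when $h=j-1$. This cannot
happen for $\tau<\mu$, because $e_2$ and $e_5$ are then $3$-edges.

A $3$-edge $e_j$ has no users at level $\tau$ if $h<j-1$, and three if $h>j$. Its only other possible
user is player $(\tau+1,6)$, so it can be open only if $h\in\{j-1,j\}$. Assume this. If $\tau=\mu$,
the sweep of level $\tau+1$ preceding bit $j$ is over and the next has not begun. Then player
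$(\tau+1,6)$ uses $e_j$, which is therefore open exactly when $h=j-1$. If $\tau<\mu$, then $h=j-1$
and that sweep is still in progress. Player $(\tau+1,6)$ moves last in it, so $e_j$ has a single user
and is not open.
\end{proof}

The edges of level $\tau$ have total weight at most $78W_\tau$, and there are at most $30k$ edges in
all. The levels beyond $\mu$ and the term $|z|$ thus contribute at most
$78W_\mu/999+30k<W_\mu/5$ to any payoff. By Lemma~\ref{lem:open}, the old strategy of the moving
player, which contains his home edge but not $e_i$, pays at most $1.2W_\mu$. His new strategy
contains both edges and pays at least $4W_\mu$. Every other strategy misses his home edge and pays at
most $3.2W_\mu$. So each move is a best response and more than doubles the payoff.
\end{proof}

\end{document}
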